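# Dominant subspaces of regular simplex tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-$r$ approximation of a symmetric matrix lives on the span of $r$ dominant eigenvectors. We ask whether the same holds for the regular simplex tensor of order $d$ in $\mathbb R^n$, when it is approximated by symmetric tensors of multilinear rank at most $r<n$. The answer changes abruptly near $r=(1-1/d)n$. Below a threshold, the optimal subspaces are the spans of $r$ frame vectors. Above it, they are parallel to the $r$-dimensional faces of the simplex and contain no frame vector. We prove this, with the exact threshold and all optimizers, for $d=3$ and every $n$, and for all but finitely many pairs $(n,d)$ with $d\ge4$. The cubic case yields sharp upper bounds for Mardia's multivariate sample skewness and kurtosis. For fixed $d$, large $n$ and $r/n$ tending to a limit in $(0,1)$ other than $1-1/d$, the subspace version of the tensor power iteration has exponentially many attracting fixed points that are not optimal.

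## 1 Introduction

A standard way of compressing a symmetric tensor is to restrict it to an $r$-dimensional subspace that retains as much of its Frobenius norm as possible. This is the best approximation of multilinear rank $r$, see [DDV00, IAV13], and we call the optimal subspaces *dominant*. For matrices, they are spanned by dominant eigenvectors, by the Eckart–Young theorem. For higher orders they are usually computed by local iterations, which may end in non-global optima [IAVD11].

The matrix picture survives for the orthogonally decomposable tensor $\sum_k\mathbf e_k^{\otimes d}$, $d\geq 3$, whose dominant subspaces are the spans of $r$ generators. Its simplest overcomplete relative is the regular simplex tensor
$$\mathcal T=\sum_{k=1}^{n+1}\mathbf v_k^{\otimes d},$$
where the unit vectors $\mathbf v_k\in\mathbb R^n$ are the vertices of a centred regular simplex.

Muller, Robeva and Usevich [MRU22] showed that the $\mathbf v_k$ are robust eigenvectors of $\mathcal T$ if $n\ge2$, $d\ge3$ and $n+d\ge7$. Czapliński, Raasch and Steinberg [CRS22] described all real eigenvectors. Wang [W23] studied their local optimality, and Wang, Geng and Zhang [WGZ23] deduced that only frame directions can be robust. These works settle the case $r=1$, where $\mathcal T$ behaves essentially like an orthogonally decomposable tensor. For general tensors, best approximations of low CP rank were related to eigenvectors in [DOT17]. We are not aware of earlier results on the dominant subspaces of $\mathcal T$ for $r\ge2$.

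In this paper, we ask whether the dominant subspaces of $\mathcal T$ are spanned by frame vectors. It turns out that two families compete:

- subspaces of *vertex type*, spanned by $r$ frame vectors;
- subspaces of *face type*, spanned by the differences of $r+1$ frame vectors.

For $d=3$ and all $1\le r<n$, the dominant subspaces are those of vertex type if $3r<2n+1$, those of face type if $3r>2n+1$, and both in the case of equality (Theorem 8). For $d\ge4$, they are those of vertex type if $r<(1-1/d)n$ and those of face type otherwise, provided that $n+d$ exceeds an absolute constant (Theorem 5). We have not computed this constant, and the finitely many remaining pairs $(n,d)$ are not covered.

The cubic case has a statistical meaning. Wilkins [W44] and Dalén [D87] gave the largest possible skewness and kurtosis of a univariate sample of given size. Sharma and Bhandari [SB13] derived both bounds from Pearson's inequality and a second inequality between the two statistics. We extend these three results, in sharp form, to Mardia's statistics [M70] in every dimension (Corollary 9).

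The paper is organized as follows. Section 2 fixes the notation. Section 3 determines the dominant subspaces, first for $d\ge4$ and then, by a different method, for $d=3$. In Section 4 we compute the Jacobian spectrum of the subspace power iteration at both families. In contrast to the case $r=1$, robustness does not imply optimality.

## 2 Preliminaries and notation

### 2.1 Simplex frames

Throughout, $n\ge2$, $d\ge3$ and $1\le r\le n-1$. We abbreviate
$$N:=n+1,\qquad m:=n-r,\qquad p:=d-1,\qquad \kappa:=N/n\in(1,\tfrac32].$$
The unit vectors $\mathbf v_1,\dots,\mathbf v_N$ satisfy
$$\langle\mathbf v_k,\mathbf v_l\rangle=-\frac1n\quad(k\ne l),\qquad \sum_k\mathbf v_k=\mathbf 0,\qquad \sum_k\mathbf v_k\mathbf v_k^\top=\kappa\mathbf I.\tag{1}$$
If $K$ and $L$ partition $\{1,\dots,N\}$, it follows that
$$\Big\|\sum_{k\in K}\mathbf v_k\Big\|^2=\frac{|K||L|}{n}.\tag{2}$$
Put
$$U_K:=\operatorname{span}\{\mathbf v_k:k\in K\},\qquad F_K:=\operatorname{span}\{\mathbf v_k-\mathbf v_l:k,l\in K\}.$$
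If $K$ and $L$ are nonempty, then $\dim U_K=|K|$, $\dim F_K=|K|-1$ and $U_K=F_L^\perp$. The spaces $U_K$ are of *vertex type*, and the spaces $F_K$ are of *face type*.

### 2.2 Dominant subspaces

A symmetric tensor has multilinear rank at most $r$ if it lies in $S^d(W)$ for some $r$-dimensional subspace $W\subset\mathbb R^n$. Let $\mathbf P$ be the orthogonal projection onto $W$, and let $\mathbf R:=\mathbf I-\mathbf P$. The element of $S^d(W)$ closest to $\mathcal T$ is $\mathcal T_W=\sum_k(\mathbf P\mathbf v_k)^{\otimes d}$. Its squared error is $\|\mathcal T\|^2-J(W)$, where
$$J(W):=\|\mathcal T_W\|^2=\sum_{k,l=1}^N G_{kl}^d,\qquad G_{kl}:=\langle\mathbf P\mathbf v_k,\mathbf v_l\rangle.$$
We call $W$ *dominant* if it maximizes $J$ among all $r$-dimensional subspaces. For $t_k:=G_{kk}\in[0,1]$, the relations (1) give
$$\sum_kt_k=r+\frac rn,\qquad \sum_{l\ne k}G_{kl}^2=t_k(1-t_k)+\frac{t_k}{n}.\tag{3}$$

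Let $\mathbf u\in W$ and $\mathbf w\in W^\perp$ be unit vectors. Rotating $\mathbf u$ towards $\mathbf w$ by the angle $s$ changes $\mathbf P$ by
$$s(\mathbf u\mathbf w^\top+\mathbf w\mathbf u^\top)+s^2(\mathbf w\mathbf w^\top-\mathbf u\mathbf u^\top)+O(s^3).\tag{4}$$
The derivative of $J$ at $s=0$ is therefore $2d\langle\mathbf w,\mathbf M\mathbf u\rangle$, where
$$\mathbf M=\mathbf M(W):=\sum_{k,l}G_{kl}^p\,\mathbf v_k\mathbf v_l^\top.$$
We call $W$ *stationary* if $\mathbf MW\subset W$. Every dominant subspace is stationary.

### 2.3 Subspace power iteration

Suppose that the $r$-th largest eigenvalue of $\mathbf M(W)$ exceeds the next one. We then let $\Phi(W)$ be the invariant subspace belonging to the $r$ largest eigenvalues. Iterating $\Phi$ is the symmetric form of the higher-order orthogonal iteration of [DDV00].

If $W$ is spanned by one unit vector $\mathbf x$, then $\mathbf M=(\mathcal T\cdot\mathbf x^{d-1})(\mathcal T\cdot\mathbf x^{d-1})^\top$. So for $r=1$, $\Phi$ is the tensor power iteration acting on lines. An attracting fixed point of $\Phi$ is called *robust*. A fixed point is robust if the Jacobian $\Phi'$ has spectral radius less than one there.

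## 3 Dominant subspaces of regular simplex tensors

### 3.1 Generic theory

We first evaluate and compare the two candidates.

**Lemma 1.** *Let $\tau:=\frac{r}{n(m+1)}$ and $t:=1-\frac{m}{n(r+1)}=\frac{\kappa r}{r+1}$.*

*(i) If $W=U_K$ with $|K|=r$, then $G_{kk}=1$ for $k\in K$, $G_{kl}=\tau$ for $k,l\notin K$, and all other entries equal $-1/n$. Hence $J(W)$ equals*
$$J_{\rm vert}:=r+(-1)^d\,r(2n+1-r)\,n^{-d}+(m+1)^2\tau^d.$$

*(ii) If $W=F_K$ with $|K|=r+1$, then $G_{kk}=t$ for $k\in K$, $G_{kl}=-t/r$ for distinct $k,l\in K$, and all other entries vanish. Hence $J(W)$ equals*
$$J_{\rm face}:=(r+1)\,t^d\big(1+(-1)^dr^{1-d}\big).$$

*Proof.* (i) The $m+1$ vectors $\mathbf v_l$, $l\notin K$, differ by elements of $W^\perp$. Their common projection is thus $-\frac1{m+1}\sum_{k\in K}\mathbf v_k$, which has squared norm $\tau$ by (2).

(ii) We have $\mathbf P\mathbf v_l=\mathbf 0$ for $l\notin K$, and $\mathbf P\mathbf v_k=\mathbf v_k-\frac1{r+1}\sum_{j\in K}\mathbf v_j$ for $k\in K$. The latter vectors have squared norm $t$ by (2). They have equal mutual inner products and sum to zero. ∎

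**Lemma 2.** *Let $d\ge4$, and let $n+d$ exceed a suitable absolute constant. Then $J_{\rm face}>J_{\rm vert}$ if $dm\le n$, and $J_{\rm face}<J_{\rm vert}$ if $dm>n$.*

*Proof.* Put $z:=dm/n$, so that $t=1-\frac{z}{d(r+1)}$. All implied constants below are absolute.

Let $z\le1$. Then $n\ge d$, so $n$ is large, and $r\ge\max\{3,3n/4\}$. The cubic Taylor polynomial of $(1-x)^d$ at $0$ is a lower bound on $[0,1]$. With $y:=z/(r+1)\le\frac14$, this gives
$$t^d\ge1-y+\tfrac38y^2-\tfrac16y^3\ge1-y+\tfrac13y^2.$$
Consequently,
$$J_{\rm face}-r\ge1-z+\frac{z^2}{3n}-O(n^{-2}),\qquad J_{\rm vert}-r\le(m+1)^{2-d}+O(n^{-2}).$$
If $z\le\frac12$, the claim follows from $(m+1)^{2-d}\le\frac14$. If $z>\frac12$, it follows from $(m+1)^{2-d}\le2^{4-d}(2d/n)^2\le64n^{-2}$.

Now let $z>1$, so that $z\ge1+1/n$. For even $d$ we have $J_{\rm vert}\ge r$. For odd $d$ we have $J_{\rm vert}\ge r(1-2n^{-4})\ge r/(1+r^{-3})$. In both cases,
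$$J_{\rm face}/J_{\rm vert}\le(1+r^{-1})(1+r^{-3})\,e^{-z/(r+1)}.$$
Since $(r+1)\log(1+\frac1r)\le1+\frac1{2r}$, it suffices to show that
$$z>\psi(r):=1+\frac1{2r}+\frac{r+1}{r^3}.$$
The function $\psi$ decreases, with $\psi(1)=\frac72$ and $\psi(4)<\frac43$. For large $n$ there are three cases:

- If $r\ge2n/3$, then $\psi(r)\le1+\frac3{4n}+O(n^{-2})<z$.
- If $4\le r<2n/3$, then $z>\frac43$.
- If $r\le3$, then $z\ge4(1-3/n)>\frac72$.

For the remaining bounded values of $n$, we have $z\ge d/n>\frac72$ once $d$ is large. ∎

The next lemma turns approximate information on the numbers $t_k$ into an exact description of $W$.

**Lemma 3.** *Let $d\ge4$, let $W$ be stationary, and let $K,L$ partition $\{1,\dots,N\}$. Let $q$ be the largest of the numbers $t_l$, $l\in L$, and $(\sum_{l\ne k}G_{kl}^2)^{1/2}$, $1\le k\le N$. Assume that*
$$p(1-t_k)\le\tfrac1{10}\ \ (k\in K),\qquad \sum_{k\in K}(1-t_k)\le\tfrac12,\qquad \sum_{l\in L}t_l\le1-\tfrac1{2d},\qquad d^2q^{d-2}\le\tfrac1{10}.\tag{5}$$
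*Then $W=F_K$ or $W=U_K$.*

*Proof.* By (5), we have $q<1$ and $0.9\le t_k^p\le1$ for $k\in K$. Replace the diagonal entries of $(G_{kl}^p)$ with index in $K$ by zero. The resulting symmetric matrix has absolute row sums at most $2q^p$. By (1), every $\mathbf z\in\mathbb R^n$ therefore satisfies
$$\Big|\langle\mathbf z,\mathbf M\mathbf z\rangle-\sum_{k\in K}t_k^p\langle\mathbf v_k,\mathbf z\rangle^2\Big|\le2\kappa q^p\|\mathbf z\|^2\le\frac{0.3}{d^2}\|\mathbf z\|^2.\tag{6}$$

Fix $i\ne j$, and put
$$\mathbf e:=\mathbf v_i-\mathbf v_j,\qquad \mathbf x:=\mathbf P\mathbf e,\qquad \mathbf y:=\mathbf R\mathbf e,\qquad \xi_k:=\langle\mathbf v_k,\mathbf x\rangle,\qquad \eta_k:=\langle\mathbf v_k,\mathbf y\rangle.$$
Then $\xi_k=G_{ki}-G_{kj}$, and the Cauchy–Schwarz inequality gives
$$\xi_k^2\le t_k\|\mathbf x\|^2,\qquad \eta_k^2\le(1-t_k)\|\mathbf y\|^2.\tag{7}$$
Since $\langle\mathbf v_l,\mathbf e\rangle=\kappa(\delta_{li}-\delta_{lj})$, we also have
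$$\mathbf M\mathbf e=\kappa\sum_k(G_{ki}^p-G_{kj}^p)\mathbf v_k.\tag{8}$$

*The case $i,j\in L$.* All entries $G_{ki}$ and $G_{kj}$ have modulus at most $q$. By stationarity and (8),
$$\langle\mathbf x,\mathbf M\mathbf x\rangle=\langle\mathbf x,\mathbf M\mathbf e\rangle\le\kappa pq^{d-2}\sum_k\xi_k^2=\kappa^2pq^{d-2}\|\mathbf x\|^2\le\frac{0.225}{d}\|\mathbf x\|^2.$$
On the other hand, (5) and (7) give $\sum_{k\in K}\xi_k^2\ge(\kappa-\sum_{l\in L}t_l)\|\mathbf x\|^2\ge\|\mathbf x\|^2/(2d)$. Thus (6) yields
$$\langle\mathbf x,\mathbf M\mathbf x\rangle\ge\Big(\frac{0.45}d-\frac{0.3}{d^2}\Big)\|\mathbf x\|^2\ge\frac{0.375}{d}\|\mathbf x\|^2.$$
Hence $\mathbf x=\mathbf 0$.

*The case $i,j\in K$.* By (5), (6) and (7), $\langle\mathbf y,\mathbf M\mathbf y\rangle\le0.52\|\mathbf y\|^2$. By stationarity and (8),
$$\kappa^{-1}\langle\mathbf y,\mathbf M\mathbf y\rangle=\sum_k(G_{ki}^p-G_{kj}^p)\eta_k.$$
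For $k\notin\{i,j\}$ we have $\xi_k=-\eta_k$. These terms therefore contribute at most $\kappa pq^{d-2}\|\mathbf y\|^2\le0.04\|\mathbf y\|^2$ in modulus. The two remaining terms add up to
$$\Big(\frac{t_i^p+t_j^p}2-G_{ij}^p\Big)(\eta_i-\eta_j)+\frac{t_i^p-t_j^p}{2}(\eta_i+\eta_j).$$
Here $\eta_i-\eta_j=\|\mathbf y\|^2$ and $\eta_i+\eta_j=t_j-t_i$. So the first summand is at least $0.89\|\mathbf y\|^2$. By (5) and (7), the second has modulus at most
$$\tfrac p2(\eta_i+\eta_j)^2\le p(\eta_i^2+\eta_j^2)\le0.2\|\mathbf y\|^2.$$
Altogether $\langle\mathbf y,\mathbf M\mathbf y\rangle\ge0.65\|\mathbf y\|^2$, and hence $\mathbf y=\mathbf 0$.

We have shown that $F_K\subset W\subset F_L^\perp$. As $0<r<n$, neither $K$ nor $L$ is empty. The claim follows because $F_K$ has codimension one in $F_L^\perp=U_K$. ∎

It remains to verify (5) for dominant subspaces. Optimality limits the total amount by which the $t_k$ can deviate from $0$ and $1$. The relation $\sum_k\mathbf v_k=\mathbf 0$ already uses up almost all of that amount.

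**Proposition 4.** *Let $d\ge4$, and let $n+d$ exceed a suitable absolute constant. Then every dominant subspace satisfies (5) with $K:=\{k:t_k\ge1-d^{-1/2}\}$.*

*Proof.* Otherwise there is a sequence of counterexamples $(n,d,r,W)$ with $n+d\to\infty$. Put
$$\Lambda:=\min\Big\{\frac rn,\frac{pm}n\Big\}\le\frac pd\cdot\frac rn+\frac1d\cdot\frac{pm}n=1-\frac1d.$$
After passing to a subsequence, $\Lambda$ converges, and either (I) $d$ is constant and $n\to\infty$, or (II) $d\to\infty$. All asymptotic statements below are uniform in the indices. In case (I), implied constants may depend on $d$.

*Step 1: the total loss.* Put
$$\sigma_k:=t_k(1-t_k),\qquad \varepsilon_k:=(3\sigma_k)^{d/2-1}\le(3/4)^{d/2-1},\qquad \ell_k:=(1-\varepsilon_k)(t_k-t_k^d)\ge0.$$
By (3), convexity and $\sigma_k\le t_k-t_k^d$,
$$\sum_{l\ne k}|G_{kl}|^d\le\Big(\sigma_k+\frac1n\Big)^{d/2}\le\frac13(3\sigma_k)^{d/2}+\frac23\Big(\frac3{2n}\Big)^{d/2}\le\varepsilon_k(t_k-t_k^d)+\Big(\frac3{2n}\Big)^{d/2}.$$
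In both cases $N(3/(2n))^{d/2}=o(1/d)$. Therefore
$$J(W)\le r+\frac rn-\sum_k\ell_k+o(1/d).$$
On the other hand, $J(W)\ge J_{\rm vert}\ge r-2n^{2-d}$. If $pm<r$, then $r\ge\max\{4,3n/4\}$, and Bernoulli's inequality gives
$$J(W)\ge J_{\rm face}\ge r+1-\frac{dm}n-2r^{2-d}=r+\frac rn-\frac{pm}n-o(1/d).$$
It follows that
$$\sum_k\ell_k\le\Lambda+o(1/d).\tag{9}$$

*Step 2: weights.* Define
$$a_k:=1-t_k,\quad \omega_k:=\frac{1/p+a_k}{t_k(1-\varepsilon_k)}\quad(k\in K),\qquad\quad a_k:=t_k,\quad \omega_k:=\frac1{(1-t_k^p)(1-\varepsilon_k)}\quad(k\in L).$$
For $k\in K$ we have
$$1-t_k^p\ge\frac{pa_k}{1+pa_k}.\tag{10}$$
Hence $a_k\le\omega_k\ell_k$ for all $k$. Moreover, (3) gives
$$|K|=r+\frac rn+\sum_Ka_k-\sum_La_k.\tag{11}$$

In case (I), the $\omega_k$ are bounded, so $\sum_ka_k=O(1)$ by (9). Thus $|K|=r+O(1)$ and $|L|=m+O(1)$. Since $\varepsilon_k\le3a_k$, we also have $\omega_k=1/p+O(a_k)$ on $K$ and $\omega_k=1+O(a_k)$ on $L$.

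In case (II), we have $\omega_k=(1+o(1))(1/p+a_k)=o(1)$ on $K$. On $L$ we have $t_k^p\le e^{-p/\sqrt d}$, so $\omega_k=1+o(1/d)$. Now (9) gives
$$\sum_Ka_k=o(1),\qquad \sum_La_k\le\Lambda+o(1/d).\tag{12}$$
As $\Lambda\le r/n<1$, (11) shows that eventually $|K|\in\{r,r+1\}$. In particular, $|K|\ge r$ and $|L|\ge m$.

*Step 3: individual losses.* We claim that $\ell_j=o(1)$ for all $j$ in case (I), and for all $j\in K$ in case (II). If $\Lambda\to0$, this follows from (9). So assume that $\Lambda$ has a positive limit, and consider
$$\mathbf g:=\sum_K\mathbf v_k=\sum_K\mathbf R\mathbf v_k-\sum_L\mathbf P\mathbf v_k,\qquad \|\mathbf g\|^2=\frac{|K||L|}n.$$
In case (I), both $r$ and $m$ are of order $n$, so $\|\mathbf g\|\to\infty$. In case (II), $\|\mathbf g\|\ge1$, and $a_j\le d^{-1/2}$ for $j\in K$. In both cases $a_j=o(\|\mathbf g\|^2)$ for the indices in question, and Step 2 yields
$$\frac{\sum_K\omega_k}{\|\mathbf g\|^2}\le\frac n{pm}+o(1)\le\frac1\Lambda+o(1),\qquad \frac{\sum_L\omega_k}{\|\mathbf g\|^2}\le\frac nr+o(1)\le\frac1\Lambda+o(1).$$

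In the second expression for $\mathbf g$, the term with index $k$ has norm $\sqrt{a_k}\le\sqrt{\omega_k\ell_k}$, and the two sums lie in orthogonal subspaces. Omitting the term with index $j$ and applying the Cauchy–Schwarz inequality, we obtain
$$(1-o(1))\|\mathbf g\|^2\le\Big(\sum_{K\setminus\{j\}}\sqrt{\omega_k\ell_k}\Big)^2+\Big(\sum_{L\setminus\{j\}}\sqrt{\omega_k\ell_k}\Big)^2\le\Big(\frac1\Lambda+o(1)\Big)\|\mathbf g\|^2\sum_{k\ne j}\ell_k.$$
Thus $\sum_{k\ne j}\ell_k\ge\Lambda-o(1)$, and (9) proves the claim.

*Step 4: verification of (5).* In case (I), all $a_k$ are $o(1)$. By (3), $q=o(1)$. By (9) and Step 2, $\sum_Ka_k\le\Lambda/p+o(1)$ and $\sum_La_k\le\Lambda+o(1)$. Since $p\ge3$ and $\Lambda\le1-1/d$, all conditions in (5) eventually hold.

In case (II), Step 3 and (10) give $pa_k=o(1)$ on $K$. The two sums in (5) are controlled by (12). Finally, (3) gives $q\le\max\{1-d^{-1/2},\sqrt3/2\}$, so $d^2q^{d-2}\to0$. Again (5) eventually holds, which is a contradiction. ∎

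We can now list the dominant subspaces.

**Theorem 5.** *There is an absolute constant $N_0$ such that the following holds for all $d\ge4$ and $n\ge2$ with $n+d\ge N_0$, and all $1\le r\le n-1$.*

*(i) If $r<(1-\frac1d)n$, the dominant subspaces are exactly the $\binom{n+1}{r}$ subspaces of vertex type, and $\max J=J_{\rm vert}$.*

*(ii) If $r\ge(1-\frac1d)n$, they are exactly the $\binom{n+1}{r+1}$ subspaces of face type, and $\max J=J_{\rm face}$.*

*Proof.* A dominant subspace exists by compactness. By Proposition 4 and Lemma 3, each one is of vertex type or of face type. By Lemma 1, $J$ is constant on each family, and Lemma 2 decides between them. ∎

**Remark 6.** For even $d$, nonsymmetric approximations do no better. Projecting the $i$-th mode of $\mathcal T$ onto an $r$-dimensional space $W_i$ leaves the squared norm $\sum_{k,l}\prod_iG_{kl}(W_i)$. By Hölder's inequality, this is at most $\prod_iJ(W_i)^{1/d}\le\max J$.

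### 3.2 Special case $d=3$

For cubic tensors, one inequality settles all dimensions. As in [W23], we use the isometry $\mathbf x\mapsto(\kappa^{-1/2}\langle\mathbf v_k,\mathbf x\rangle)_k$ to identify $\mathbb R^n$ with the hyperplane $\mathbf 1^\perp\subset\mathbb R^N$. We keep this identification from now on, and products of vectors are taken entrywise. The space $F_K$ consists of the vectors in $\mathbf 1^\perp$ supported on $K$. The space $U_K$ consists of those that are constant outside $K$.

Let $\mathbf u_1,\dots,\mathbf u_r$ and $\mathbf w_1,\dots,\mathbf w_m$ be orthonormal bases of $W$ and of its complement $W^\perp$ in $\mathbf 1^\perp$. Put
$$E_0:=\sum_{a,b,c}\langle\mathbf u_a\mathbf u_b,\mathbf u_c\rangle^2,\qquad E_1:=\sum_{a,b,c}\langle\mathbf u_a\mathbf u_b,\mathbf w_c\rangle^2,\qquad E_2:=\sum_{a,b,c}\langle\mathbf u_a\mathbf w_b,\mathbf w_c\rangle^2,$$
and $\mathbf f:=\sum_a\mathbf u_a^2$. For $d=3$ we have $J(W)=\kappa^3E_0$.

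**Proposition 7.** *Every $r$-dimensional subspace satisfies*
$$E_0=\frac{r(n-1)}N-2E_1-E_2,\qquad \|\mathbf f\|^2=\frac{rn}N-E_1-E_2,\tag{13}$$
*and*
$$(r+1)E_1+(m+1)E_2\ge\frac{rm}N.\tag{14}$$
*Equality in (14) holds with $E_1=0$ exactly for the vertex type, and with $E_2=0$ exactly for the face type. If $n\ge3$, there are no other cases of equality.*

*Proof.* The $\mathbf u_a$, the $\mathbf w_b$ and $N^{-1/2}\mathbf 1$ form an orthonormal basis of $\mathbb R^N$. Hence $\sum_b\mathbf w_b^2=\frac nN\mathbf 1-\mathbf f$. Also $\langle\mathbf f,\mathbf 1\rangle=r$. Expanding the products in this basis gives
$$\|\mathbf f\|^2=\sum_{a,b}\|\mathbf u_a\mathbf u_b\|^2=E_0+E_1+\frac rN,\qquad \frac{rn}N-\|\mathbf f\|^2=\sum_{a,b}\|\mathbf u_a\mathbf w_b\|^2=E_1+E_2.$$
This proves (13).

Next we expand $\mathbf f$ itself, using $\langle\mathbf f,\mathbf u_a\rangle=-\sum_b\langle\mathbf w_b^2,\mathbf u_a\rangle$:
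$$\|\mathbf f\|^2-\frac{r^2}N=\sum_c\Big(\sum_a\langle\mathbf u_a^2,\mathbf w_c\rangle\Big)^2+\sum_a\Big(\sum_b\langle\mathbf w_b^2,\mathbf u_a\rangle\Big)^2.$$
The inner sums are the traces of the symmetric matrices $(\langle\mathbf u_a\mathbf u_b,\mathbf w_c\rangle)_{a,b}$ and $(\langle\mathbf w_b\mathbf w_c,\mathbf u_a\rangle)_{b,c}$. A symmetric $k\times k$ matrix satisfies $(\operatorname{tr}\mathbf A)^2\le k\|\mathbf A\|^2$, with equality exactly for multiples of the identity. So the right-hand side is at most $rE_1+mE_2$. Together with (13), this proves (14).

Equality holds if and only if all these matrices are multiples of the identity. Equivalently, there are $\mathbf a\in W$ and $\mathbf b\in W^\perp$ such that
$$\mathbf u\mathbf w=\langle\mathbf b,\mathbf w\rangle\mathbf u+\langle\mathbf a,\mathbf u\rangle\mathbf w\qquad\text{for all }\mathbf u\in W,\ \mathbf w\in W^\perp.\tag{15}$$
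In this situation, $E_1=0$ means $\mathbf b=\mathbf 0$, and $E_2=0$ means $\mathbf a=\mathbf 0$.

Suppose that (15) holds with $\mathbf b=\mathbf 0$. Let $L$ be the union of the supports of the vectors in $W^\perp$, so that $W^\perp\subset F_L$. By (15), each $\mathbf u\in W$ takes the constant value $\langle\mathbf a,\mathbf u\rangle$ on $L$. Thus $W\perp F_L$, and $W=F_L^\perp$ is of vertex type. Conversely, if $W=F_L^\perp$, then $\mathbf u\mathbf w$ is $\mathbf w$ times the value of $\mathbf u$ on $L$, so (15) holds with $\mathbf b=\mathbf 0$. Exchanging $W$ and $W^\perp$ gives the statement on the face type.

Finally, suppose that (15) holds with $\mathbf a,\mathbf b\ne\mathbf 0$ and $n\ge3$. After exchanging $W$ and $W^\perp$ if necessary, $r\ge2$. We rewrite (15) as
$$(\mathbf u-\langle\mathbf a,\mathbf u\rangle\mathbf 1)(\mathbf w-\langle\mathbf b,\mathbf w\rangle\mathbf 1)=\langle\mathbf a,\mathbf u\rangle\langle\mathbf b,\mathbf w\rangle\mathbf 1.$$
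The choice $(\mathbf u,\mathbf w)=(\mathbf a,\mathbf b)$ shows that $\mathbf b-\|\mathbf b\|^2\mathbf 1$ has no zero entry. The choice $\mathbf w=\mathbf b$ then shows that every $\mathbf u\in W$ orthogonal to $\mathbf a$ vanishes. This contradicts $r\ge2$. ∎

**Theorem 8.** *Let $d=3$, $n\ge2$ and $1\le r\le n-1$. Then*
$$\max J=\frac{r(n+1)^2}{n^3}\Big(n-1-\min\Big\{\frac{n-r}{n-r+1},\frac{2(n-r)}{r+1}\Big\}\Big).$$
*The dominant subspaces are exactly those of vertex type if $3r<2n+1$, those of face type if $3r>2n+1$, and those of either type if $3r=2n+1$.*

*Proof.* By (13), we have to minimize $2E_1+E_2$. With $c:=\min\{\frac2{r+1},\frac1{m+1}\}$, (14) gives
$$2E_1+E_2\ge c\big((r+1)E_1+(m+1)E_2\big)\ge c\,\frac{rm}N.$$
If $3r<2n+1$, then $c<\frac2{r+1}$, and the first inequality is an equality exactly if $E_1=0$. If $3r>2n+1$, it is an equality exactly if $E_2=0$. If $3r=2n+1$, it is always an equality, and $n\ge4$. Proposition 7 identifies the minimizers in each case. ∎

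To pass to statistics, let $\mathbf y_1,\dots,\mathbf y_N\in\mathbb R^r$ have mean $\bar{\mathbf y}$ and invertible covariance matrix $\mathbf S=\frac1N\sum_k(\mathbf y_k-\bar{\mathbf y})(\mathbf y_k-\bar{\mathbf y})^\top$. Mardia's skewness and kurtosis [M70] are
$$b_1:=\frac1{N^2}\sum_{k,l}h_{kl}^3,\qquad b_2:=\frac1N\sum_kh_{kk}^2,\qquad\text{where } h_{kl}:=(\mathbf y_k-\bar{\mathbf y})^\top\mathbf S^{-1}(\mathbf y_l-\bar{\mathbf y}).$$

**Corollary 9.** *For every such sample with $m=N-r-1\ge1$,*
$$b_1\le r\Big(N-2-\min\Big\{\frac m{m+1},\frac{2m}{r+1}\Big\}\Big),\qquad b_2\le r\Big(N-1-\frac m{1+\max\{r,m\}}\Big),$$
*and*
$$(2m+1-r)\,b_2-(m-r)\,b_1\le rmN.$$
*Each bound is attained by a sample consisting of the $r+1$ vertices of a simplex and $m$ further points, which lie either all at one vertex or all at the barycentre.*

*Proof.* The matrix $(h_{kl}/N)$ is the orthogonal projection onto the column space $W\subset\mathbf 1^\perp$ of the centred data matrix. Hence $b_1=NE_0$ and $b_2=N\|\mathbf f\|^2$. The first two bounds follow from (13) and (14), as in Theorem 8. The third is (14), after substituting $NE_1=b_2-b_1-r$ and $NE_2=rN+b_1-2b_2$. The two samples correspond to the vertex type and the face type. ∎

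For $r=1$, the three bounds read
$$b_1\le\frac{(N-2)^2}{N-1},\qquad b_2\le\frac{N^2-3N+3}{N-1},\qquad b_2\le\frac{N-3}{2(N-2)}\,b_1+\frac N2.$$
These are the inequalities of [W44], [D87] and [SB13], respectively.

## 4 Robustness analysis

We now examine whether the subspace power iteration distinguishes the optimal family from the other one. By symmetry, the Jacobian can be diagonalized for all $n$, $d$ and $r$.

**Theorem 10.** *Let $d\ge3$, $\gamma:=-1/n$, $\beta:=-1/r$, and let $\tau$ be as in Lemma 1.*

*(i) Every subspace of vertex type is a fixed point of $\Phi$. The eigenvalues of $\Phi'$ there are*
$$\nu_1=-\frac{pN\gamma^p}{1-\gamma^p}\quad(\text{present if }r\ge2),\qquad \nu_2=\frac{pN(\tau^p-\gamma^p)}{1-(r+1)\gamma^p+r\tau^p}.$$

*(ii) If $(m+1)\beta^p<1$, every subspace of face type is a fixed point of $\Phi$. The eigenvalues of $\Phi'$ there are $0$ (present if $m\ge2$) and*
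$$\nu_3=\frac{pm\,\big(2+(r-1)\beta^{p-1}\big)}{r(r+1)\big(1-(m+1)\beta^p\big)}.$$

*In either case, the subspace is a strict local maximizer of $J$ if all listed eigenvalues are less than $1$.*

*Proof.* Let $W$ be $U_K$ or $F_K$, and let $L$ be the complement of $K$. Let $\mathbf g$ now denote the normalized vector $\sum_K\mathbf v_k$. Its squared entries are $\frac{|L|}{|K|N}$ on $K$ and $\frac{|K|}{|L|N}$ on $L$.

The group of permutations preserving $K$ acts on $\mathbf 1^\perp=F_K\oplus\mathbb R\mathbf g\oplus F_L$. The nonzero summands are absolutely irreducible and pairwise non-isomorphic, so $\mathbf M$ is scalar on each of them. The tangent space $W\otimes W^\perp$ splits in the same manner. Its summands are $F_K\otimes F_L$ and $\mathbf g\otimes F_L$ in case (i), and $F_K\otimes F_L$ and $F_K\otimes\mathbf g$ in case (ii). Once $W$ is known to be a fixed point, $\Phi'$ and the Hessian of $J$ are therefore scalar on each summand. It suffices to evaluate them on one product $\mathbf u\otimes\mathbf w$ of unit vectors.

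Write $\mathbf G^{(j)}:=(G_{kl}^j)$. The eigenvalue of $\mathbf M$ at a unit eigenvector $\mathbf z$ is $\kappa\lambda_{\mathbf z}$, where $\lambda_{\mathbf z}:=\langle\mathbf z,\mathbf G^{(p)}\mathbf z\rangle$. Along the rotation (4), the derivative $\dot{\mathbf M}$ satisfies $\langle\mathbf w,\dot{\mathbf M}\mathbf u\rangle=p\kappa^2Q$, where
$$Q:=\langle\mathbf u\mathbf w,\mathbf G^{(p-1)}(\mathbf u\mathbf w)\rangle+\langle\mathbf u^2,\mathbf G^{(p-1)}\mathbf w^2\rangle.$$
First-order perturbation of the invariant subspace gives the eigenvalue
$$\nu=\frac{p\kappa Q}{\lambda_{\mathbf u}-\lambda_{\mathbf w}}\tag{16}$$
of $\Phi'$. By (4), the coefficient of $s^2$ in $J$ is
$$d\kappa(\lambda_{\mathbf w}-\lambda_{\mathbf u})+dp\kappa^2Q=-d\kappa(\lambda_{\mathbf u}-\lambda_{\mathbf w})(1-\nu).$$
At a fixed point we have $\lambda_{\mathbf u}>\lambda_{\mathbf w}$, so this proves the last assertion.

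(i) By Lemma 1, with $\mathbf I_K:=\operatorname{diag}(\mathbf 1_K)$,
$$\mathbf G^{(j)}=\gamma^j\mathbf 1\mathbf 1^\top+(1-\gamma^j)\mathbf I_K+(\tau^j-\gamma^j)\mathbf 1_L\mathbf 1_L^\top.$$
The values of $\lambda$ on $F_K$, $\mathbb R\mathbf g$ and $F_L$ are
$$1-\gamma^p,\qquad \frac{m+1}N\big(1-(r+1)\gamma^p+r\tau^p\big),\qquad 0.$$
The first two are positive, so $\Phi(W)=W$. Let $\mathbf w\in F_L$. Then $Q=\gamma^{p-1}$ for $\mathbf u\in F_K$, and $Q=((m+1)\gamma^{p-1}+r\tau^{p-1})/N$ for $\mathbf u=\mathbf g$. Now (16) gives $\nu_1$ and $\nu_2$.

(ii) Here $\mathbf G^{(j)}=t^j\big((1-\beta^j)\mathbf I_K+\beta^j\mathbf 1_K\mathbf 1_K^\top\big)$. The values of $\lambda$ on $F_K$, $\mathbb R\mathbf g$ and $F_L$ are
$$t^p(1-\beta^p),\qquad \frac mN\,t^p(1+r\beta^p)\ge0,\qquad 0.$$
The first exceeds the second by $\frac{r+1}Nt^p(1-(m+1)\beta^p)>0$, so $\Phi(W)=W$. We have $Q=0$ for $\mathbf w\in F_L$, and
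$$Q=\frac{m\,t^{p-1}}{(r+1)N}\big(2+(r-1)\beta^{p-1}\big)$$
for $\mathbf w=\mathbf g$. Since $\kappa/t=(r+1)/r$, (16) gives $\nu_3$. ∎

For $n=2$ and $r=1$, we get $|\nu_2|=3(d-1)/(2^{d-1}+(-1)^d)$ and, for even $d$, $\nu_3=(d-1)/3$. These are the spectral radii found in [CRS22].

### 4.1 Case $d=3$

**Corollary 11.** *Let $d=3$ and $n\ge4$. The subspaces of vertex type are robust strict local maximizers of $J$ if $r<(m+1)^2$. The same holds for the subspaces of face type if $r^2>3m+1$.*

*Proof.* The eigenvalues in Theorem 10 simplify to
$$\nu_1=-\frac2{n-1},\qquad \nu_2=\frac{2(r-m-1)}{m^2+r-1},\qquad \nu_3=\frac{2m}{r^2-m-1}.$$
Clearly $|\nu_1|<1$. The inequality $\nu_2>-1$ is equivalent to $(m-1)^2+3r>4$, which holds for $n\ge4$. The inequality $\nu_2<1$ is equivalent to $r<(m+1)^2$. Finally, $r^2>3m+1$ implies both the hypothesis of Theorem 10(ii) and $0<\nu_3<1$. ∎

**Example 12.** Either family can trap the iteration. For $(n,d,r)=(5,3,3)$, the face type has spectral radius $2/3$ and $E_0=3/2$, whereas the optimum is $E_0=5/3$. For $(n,d,r)=(8,3,6)$, the span of any six frame vectors has spectral radius $2/3$ and $E_0=38/9$, whereas the optimum is $E_0=30/7$.

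### 4.2 Case of large $n$

**Corollary 13.** *Fix $d\ge3$, and let $n\to\infty$ with $r/n\to\theta\in(0,1)$, where $\theta\ne1-1/d$. Then, for large $n$, all subspaces of both types are robust strict local maximizers of $J$. At least $\min\{\binom{n+1}r,\binom{n+1}{r+1}\}$ of them are not dominant.*

*Proof.* Since $\gamma,\beta,\tau=O(1/n)$ and $p\ge2$, the hypothesis of Theorem 10(ii) eventually holds, and $\nu_1,\nu_2,\nu_3=O(1/n)$. By Theorems 5 and 8, only one of the two families is dominant. ∎

## 5 Conclusion

For $d=3$, and for all but finitely many pairs $(n,d)$ with $d\ge4$, the frame vectors span the dominant subspaces of a regular simplex tensor only up to a threshold near $r=(1-1/d)n$. Beyond it, the best approximation is a multiple of a smaller regular simplex tensor, by Lemma 1(ii). The losing family can remain attracting, so the subspace power iteration need not find the optimum.

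Three questions remain open. The first is the set of pairs $(n,d)$ for which the conclusion of Theorem 5 fails. The pair $(2,4)$ is a true exception, because $J$ is then constant on lines [CRS22], and we know of no other. The second is whether nonsymmetric approximations can do better for odd $d$. The third is whether $\Phi$ has robust fixed points outside the two families.

## References

[CRS22] A. Czapliński, T. Raasch, J. Steinberg, *Real eigenstructure of regular simplex tensors*, arXiv:2203.01865.

[D87] J. Dalén, *Algebraic bounds on standardized sample moments*, Statist. Probab. Lett. 5 (1987), 329–331.

[DDV00] L. De Lathauwer, B. De Moor, J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl. 21 (2000), 1324–1342.

[DOT17] J. Draisma, G. Ottaviani, A. Tocino, *Best rank-$k$ approximations for tensors: generalizing Eckart–Young*, arXiv:1711.06443.

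[IAV13] M. Ishteva, P.-A. Absil, P. Van Dooren, *Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors*, SIAM J. Matrix Anal. Appl. 34 (2013), 651–672.

[IAVD11] M. Ishteva, P.-A. Absil, S. Van Huffel, L. De Lathauwer, *Tucker compression and local optima*, Chemometr. Intell. Lab. Syst. 106 (2011), 57–64.

[M70] K. V. Mardia, *Measures of multivariate skewness and kurtosis with applications*, Biometrika 57 (1970), 519–530.

[MRU22] T. Muller, E. Robeva, K. Usevich, *Robust eigenvectors of symmetric tensors*, SIAM J. Matrix Anal. Appl. 43 (2022), 1784–1805.

[SB13] R. Sharma, R. Bhandari, *Skewness, kurtosis and Newton's inequality*, arXiv:1309.2896.

[W23] L. Wang, *Locally optimal eigenvectors of regular simplex tensors*, arXiv:2303.00274.

[WGZ23] L. Wang, X. Geng, L. Zhang, *Robust eigenvectors of regular simplex tensors: conjecture proof*, arXiv:2303.13847.

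[W44] J. E. Wilkins, *A note on skewness and kurtosis*, Ann. Math. Statist. 15 (1944), 333–335.
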